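# Tight Generalization Error Analysis for Decentralized Learning with Arbitrary Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent (DSGD) lets $N$ agents, each holding $Z$ samples, train a model without a server. Ye, Sun and Ling bounded its generalization error by three terms, caused by initialization, gradient noise and data heterogeneity. We determine how far this bound can be improved. For $\mu$-strongly convex, $L$-smooth losses with gradient noise of variance $\sigma^2$, the worst-case generalization error after a burn-in is
$$\Theta\Big(\frac{\sigma^2}{\mu NZ}+\frac{L\sigma^2}{\mu^2N^2Z^2}\Big)$$
on every connected network. The upper bound allows arbitrary heterogeneity and initialization. The lower bound uses identical distributions and a nearly optimal initial model. Hence neither factor affects the worst-case rate. The second term comes from an overfitting mechanism that almost surely bounded noise excludes but sub-Gaussian noise does not. We also find the exact worst-case on-average stability and extend both bounds to convex and nonconvex losses. For Byzantine-resilient DSGD, we remove the error floor attributed to row stochastic mixing.

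**Index Terms.** Decentralized learning, generalization error, data heterogeneity, on-average stability, lower bounds.

## I. Introduction

In decentralized learning, agents keep their data and communicate only with their neighbors. The standard method is DSGD [2], [3], which alternates local stochastic gradient steps with weighted averaging. The agents' distributions usually differ, and such differences are known to slow down optimization. Their effect on the gap between training and test losses is less well understood.

**Generalization Error.** This gap is usually studied through stability [4]. The basic bounds for SGD assume bounded gradients [5], and their tightness is examined in [6]. On-average stability gives bounds in terms of the initialization or the training loss [7], [8]. DSGD is treated under bounded gradients in [9], [10]. Later work relaxes the Lipschitz condition [11] and gives high-probability bounds [12].

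Two works single out heterogeneity. Sun, Niu and Wei [13] prove bounds for federated learning that increase with it. Ye, Sun and Ling [1, Theorem 3] prove the following bound for DSGD after $k\asymp\mu NZ$ steps:
$$O\Big(\frac{\|x^0-x_S^*\|^2}{\mu NZ}\Big)+\tilde O\Big(\frac{\hat\sigma^2}{\mu NZ}\Big)+O\Big(\frac{\hat\delta^2}{\mu NZ}\Big).\tag{1}$$
Here $x_S^*$ is the empirical minimizer, $\hat\sigma$ bounds the noise, and $\hat\delta$ bounds the heterogeneity. They conclude that all three factors govern generalization. Since (1) is only an upper bound, we ask:

> ***Which terms of (1) are necessary, and what is the true worst-case generalization error of DSGD?***

### A. Contributions

- **Upper Bounds without Heterogeneity or Initialization:** We determine the worst-case on-average stability of DSGD exactly. Under the noise assumption of [1], we replace (1) by $3\hat\sigma^2/(\mu NZ)$, valid at every time. We also give a bound under the weaker, standard variance assumption.
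- **A Matching Lower Bound:** We construct a homogeneous problem of polynomial dimension that attains the latter bound. Its error exceeds $\sigma^2/(\mu NZ)$ by a factor of order $L/(\mu NZ)$, which can be arbitrarily large.
- **Extension to Byzantine-resilient DSGD:** We show that heterogeneity enters the bound only in a product with the contraction constant of the aggregation rule. The result covers nonconvex losses without bounded gradients, a case left open in [1, Remark 4].

### B. Paper Organization

Sections II–IV present the problem, algorithms and tools. Section V contains the matching bounds, and Section VI treats Byzantine agents. Section VII concludes. All proofs are in the appendices.

## II. Problem Statement

### A. Problem Setups

Agent $n\in\{1,\dots,N\}$ holds samples $S_n=(\xi_{n,1},\dots,\xi_{n,Z})$ drawn from $\mathcal D_n$. All $J:=NZ$ samples are independent, and $S$ denotes the whole dataset. For an integrable loss $f(x;\xi)$ with $x\in\mathbb R^d$, let
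$$F_n(x)=\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi),\qquad F_{S_n}(x)=\frac1Z\sum_zf(x;\xi_{n,z}).$$
Their averages over the agents are $F$ and $F_S$. When Byzantine agents are present, these definitions involve only the $N$ non-Byzantine agents.

### B. Goal of Analysis

Write $G=F-F_S$. The generalization error of an algorithm with output $x$ is
$$\mathrm{gen}=\mathbb E\,G(x),$$
where the expectation is over the data and the algorithm. We seek its supremum over all dimensions, losses, distributions and initial models that satisfy the assumptions of Section IV.

## III. Decentralized Learning Algorithms

### A. Attack-free DSGD

All agents start at a deterministic point $x^0$. At time $t$, agent $n$ draws an independent uniform index $z_n^t\in\{1,\dots,Z\}$ and computes
$$x_n^{t+1/2}=x_n^t-\alpha^t\nabla f(x_n^t;\xi_{n,z_n^t}),\qquad x_n^{t+1}=\sum_m[W_t]_{nm}\,x_m^{t+1/2}.\tag{2}$$
Throughout, the step sizes are deterministic and $0<\alpha^t\le1/L$.

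In **DSGD**, $W_t=W$ is doubly stochastic and the output is $\bar x^k=\frac1N\sum_nx_n^k$. As in [1], we set $\lambda=1-\|(I-\frac1N\mathbf1\mathbf1^\top)W\|^2\in(0,1]$.

More generally, a **linear scheme** uses any deterministic row stochastic matrices $W_t$ and outputs $\sum_n\pi_nx_n^k$ for a fixed probability vector $\pi$. This includes local SGD, time-varying directed networks, and the local model of a single agent.

### B. Byzantine-resilient DSGD

Here a robust rule replaces the averaging in (2), and the output is $\bar x^k$. Following [1], [14], we assume that there are a fixed row stochastic matrix $W$ and a contraction constant $\rho$ such that
$$\|x_n^{t+1}-\hat x_n\|\le\rho\max_m\|x_m^{t+1/2}-\hat x_n\|,\qquad \hat x_n=\sum_mW_{nm}x_m^{t+1/2}.\tag{3}$$
The quantity $\lambda$ is defined from $W$ as above. The attack may depend on all the data and on all indices drawn so far.

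## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Curvature).** Every $f(\cdot;\xi)$ is $L$-smooth, and $f(\cdot;\xi)-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[-L,L]$.

The cases $\mu>0$, $\mu=0$ and $\mu=-L$ give strongly convex, convex and general smooth losses.

**Assumption 2 (Noise).** For some $0<\sigma\le M\le\infty$ and every agent $n$,
$$\sup_x\mathbb E_{\xi\sim\mathcal D_n}\|\nabla f(x;\xi)-\nabla F_n(x)\|^2\le\sigma^2,\qquad \sup_x\|\nabla f(x;\xi)-\nabla F_n(x)\|\le M\ \text{ a.s.}$$

With $M=\infty$, this is the standard variance assumption. We assume no relation between the distributions $\mathcal D_n$. We also do not use the condition $\min F=0$ of [1].

**Remark 1.** The noise and heterogeneity assumptions of [1] concern the realized dataset. We read them as requiring that, almost surely, for all $x$ and $n$,
$$\frac1Z\sum_z\|\nabla f(x;\xi_{n,z})-\nabla F_{S_n}(x)\|^2\le\hat\sigma^2,\tag{4}$$
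$$\frac1N\sum_m\|\nabla F_{S_m}(x)-\nabla F_S(x)\|^2\le\hat\delta^2.\tag{5}$$
For $Z\ge2$, (4) implies Assumption 2 with $\sigma=\sqrt2\,\hat\sigma$ and $M=3\hat\sigma/\sqrt2$. See Appendix B.

The step sizes enter our results through
$$\omega_t=\alpha^t\prod_{j=t+1}^{k-1}(1-\alpha^j\mu),\qquad T=\sum_{t<k}\omega_t,\qquad V=\sum_{t<k}\omega_t^2,\qquad K=\frac{T}{\max_{t<k}\omega_t}.$$
One may view $T$ as the effective training time and $K$ as the effective number of steps. We also put
$$a=\frac{\sigma T}{NZ}.$$
Telescoping gives
$$1-\mu T=\prod_{t<k}(1-\alpha^t\mu),\tag{6}$$
so $T\le1/\mu$ when $\mu>0$. For the schedule $\alpha^t=\frac1{\mu(t+k_0)}$ of [1], all $\omega_t$ are equal, $K=k$, and $T=\frac{k}{\mu(k+k_0-1)}$.

### B. On-average Stability and Generalization Error

Index the samples by $i=(m,z)$. Let $\mathbb E_i$ denote expectation over $\xi_i$ alone, with the other samples and the algorithm's randomness fixed. For a square-integrable output $x$, define
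$$s_i=\big(\mathbb E_i\|x-\mathbb E_ix\|^2\big)^{1/2},\qquad \bar s=\frac1J\sum_i\mathbb Es_i,\qquad \epsilon=\frac2J\sum_i\mathbb Es_i^2.$$
If $x^{(i)}$ is the output after resampling $\xi_i$, then $\epsilon=\frac1J\sum_i\mathbb E\|x-x^{(i)}\|^2$. Thus $\epsilon$ is the on-average stability of [1], [8].

**Lemma 1 (Generalization through Stability).** Under Assumptions 1–2,
$$|\mathbb EG(x)|\le\min\Big\{\sigma\bar s+\frac{L-\mu}4\epsilon,\ M\bar s\Big\},\qquad \big(\mathbb E\|\nabla G(x)\|^2\big)^{1/2}\le\frac\sigma{\sqrt J}+(L-\mu)\sqrt{2\epsilon}.$$

**Lemma 2 (Sensitivity to One Sample).** For a linear scheme, let $\gamma_m^t=\omega_t[\pi^\top W_{k-1}\cdots W_t]_m$. Under Assumptions 1–2,
$$s_{(m,z)}\le\sigma\sum_{t<k}\gamma_m^t\,\mathbb 1\{z_m^t=z\}.$$

**Remark 2.** The usual stability argument replaces one sample by another. It must then bound a sample gradient at an iterate that depends on that same sample, where a variance bound does not apply. In [1], the full gradient norm is used instead, which brings in heterogeneity. We replace the sample's loss by *the population loss of its own agent*. The comparison trajectory is then independent of the sample, and only the noise remains.

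## V. Generalization Error Analysis for Attack-free DSGD

### A. On-average Stability of Attack-free DSGD

The equality cases below use mean estimation. For a unit vector $e$ and arbitrary vectors $b_1,\dots,b_N$, let
$$f(x;\xi)=\tfrac\mu2\|x\|^2-\langle\xi,x\rangle,\qquad \mathcal D_n=\text{uniform on }\{b_n-\sigma e,\ b_n+\sigma e\}.\tag{7}$$
The vectors $b_n$ set the heterogeneity to any desired level.

**Theorem 1 (Exact On-average Stability).** Under Assumptions 1–2, DSGD satisfies
$$\epsilon\le\epsilon^*:=\frac{2\sigma^2\big(T^2+(Z-1)V\big)}{N^2Z^2}.$$
Equality holds for (7), for all $b_n$, $x^0$ and $W$.

Compared with [1, Theorem 1], the noise variance replaces the squared gradient norms, and the bound gains a factor $1/N$.

### B. Upper Bound on the Generalization Error

**Theorem 2 (Generalization Error with Arbitrary Heterogeneity).** Under Assumptions 1–2, DSGD satisfies
$$|\mathrm{gen}|\le\min\Big\{\sigma a+\frac{L-\mu}4\epsilon^*,\ Ma\Big\}.$$
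In particular, if $\mu\ge0$ or $K\ge Z$, then
$$|\mathrm{gen}|\le2\big(\sigma a+\min\{La^2,Ma\}\big).\tag{8}$$
For (7), $\mathrm{gen}=\sigma a$. Hence, when $M=\sigma$, the worst-case error is exactly $\sigma^2T/(NZ)$.

**Corollary 1.** If $\mu>0$, $Z\ge2$, and Assumption 1 and (4) hold, then at every time $k$,
$$|\mathrm{gen}|\le\frac{3\hat\sigma^2T}{NZ}\le\frac{3\hat\sigma^2}{\mu NZ}.$$
The first bound is attained up to the factor $3$.

Thus the first and third terms of (1) can be deleted, together with the logarithm and assumption (5).

### C. Lower Bound on the Generalization Error

The term $La^2$ in (8) arises as a Taylor remainder, so one might expect to remove it. Our main result shows that it is necessary.

**Theorem 3 (Matching Lower Bound with Homogeneous Data).** There is an absolute constant $c_0>0$ with the following property. Let $-L\le\mu\le L/2$ and $0<\sigma\le M\le\infty$. Fix any $N$, $Z$, doubly stochastic $W$, step sizes and time $k$ such that
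$$K\ge128\,(Z+1/\lambda)\ln(20NZ).\tag{9}$$
Then there is a problem satisfying Assumptions 1–2, in dimension $O((NZ+LT)^3)$, with
$$\mathcal D_1=\dots=\mathcal D_N,\qquad\|\nabla F(x^0)\|\le\frac\sigma{NZ},$$
on which DSGD satisfies
$$\mathrm{gen}\ge c_0\big(\sigma a+\min\{La^2,Ma\}\big).$$

Up to a logarithm, (9) asks for one pass over the data and one mixing time. It implies $K\ge Z$, so Theorems 2 and 3 match for strongly convex, convex and nonconvex losses. For the schedule of [1] and $k\ge k_0$, we have $K=k$ and $\frac1{2\mu}\le T\le\frac1\mu$, which gives the following.

**Corollary 2 (Tight Rate).** Let $L\ge2\mu>0$ and $\alpha^t=\frac1{\mu(t+k_0)}$ with $k_0\ge L/\mu$. For all $k\ge\max\{k_0,\,128(Z+1/\lambda)\ln(20NZ)\}$,
$$\sup\mathrm{gen}=\Theta\left(\frac{\sigma^2}{\mu NZ}+\min\Big\{\frac{L\sigma^2}{\mu^2N^2Z^2},\ \frac{M\sigma}{\mu NZ}\Big\}\right),$$
with absolute constants. The same holds if the supremum is restricted to identical distributions and to initial models with $F(x^0)-\min F\le\sigma^2/(2\mu N^2Z^2)$.

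**Remark 3 (The Construction).** The hard loss has three parts:

1. A linear term writes the sampled labels into the model.
2. A convex decoder, shared by all samples, reads the whole training set from the model. It moves the model a distance of order $a$ in a direction assigned to that set.
3. A steep penalty charges for this direction, except on samples that belong to the set.

At any fixed model, only a tiny fraction of samples have an unusual penalty gradient, so the variance is small. At the trained model, these exceptional samples are the training samples.

**Remark 4 (Light Tails Do Not Help).** The construction works with any sufficiently large number $Q$ of labels. At each $x$, the noise exceeds $\sigma$ with probability $O(J^2\ln Q/Q)$, and it is bounded independently of $Q$. The lower bound with $M=\infty$ therefore persists, in a larger dimension, if the noise is required to be sub-Gaussian with parameter $O(\sigma)$ at every $x$.

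### D. Comparisons with Existing Generalization Analysis

**Table I.** Bounds for DSGD with smooth, strongly convex losses.

| | Further assumptions | Generalization error |
|---|---|---|
| [10] | gradients bounded by $B$ | $O\big(\frac{B^2}{\mu NZ}\big)$ |
| [1] | (4), (5), $\min F=0$, $k\asymp\mu NZ$ | (1) |
| Corollary 1 | (4) | at most $\frac{3\hat\sigma^2}{\mu NZ}$ |
| Corollary 2 | bounded variance, burn-in | $\Theta\big(\frac{\sigma^2}{\mu NZ}+\frac{L\sigma^2}{\mu^2N^2Z^2}\big)$ |

The bounds of [8], [11] avoid bounded gradients by using the training loss, which can grow with heterogeneity and with poor initialization. Gradient variance appears in the information-theoretic bounds of [15]. For exact empirical minimization, [16] gives variance-based bounds once the sample size exceeds the condition number. That is the regime in which our second term is negligible. To our knowledge, the tight two-term rate is new even for $N=1$.

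Several of our ingredients have precedents. Propagating distances through the mixing matrices follows [9], [10]. Comparison with a population trajectory is used in [17], where all samples are replaced at once. The second-moment computation in Lemma 1 is of the kind used in [4], [18]. Linear and quadratic examples like (7) are standard [6].

In Theorem 3, the penalty adapts the hidden-direction constructions of [19], [20]. Storing the sample in the iterate and decoding it with a maximum is an idea from [21], [22]. Those works study nonsmooth Lipschitz losses. Here the loss is smooth, and the penalty must have large gradients but small variance at every point.

**Remark 5 (Scope).** Our conclusions concern the worst case at a given noise level. On a particular problem, the data partition or initial model can change the noise along the trajectory, so the experiments of [1] are not contradicted.

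Heterogeneity can also help. For the loss in (7) with general distributions, $\mathrm{gen}=\frac T{NZ}\cdot\frac1N\sum_n\mathrm{Var}_{\mathcal D_n}(\xi)$. If the pooled distribution is fixed, this decreases as the local means spread apart.

Some uniform control of the noise is necessary. For $f(x;\xi)=\xi x^2/2$, the error scales with $(x^0)^2$.

## VI. Generalization Error Analysis for Byzantine-resilient DSGD

The bound of [1, Theorem 6] has a floor of order $(4\rho^2N+\chi^2)(\hat\sigma^2+\hat\delta^2)$, where $\chi^2=\frac1N\|W^\top\mathbf1-\mathbf1\|^2$. We show that the $\chi^2$ part can be deleted.

### A. Generalization Error with Row Stochastic Mixing

**Theorem 4 (Linear Schemes).** Under Assumptions 1–2, every linear scheme satisfies $\epsilon\le N\epsilon^*$ and
$$|\mathrm{gen}|\le\min\Big\{\sigma a+\frac{L-\mu}4N\epsilon^*,\ Ma\Big\}.$$
If all $W_t$ are doubly stochastic and $\pi$ is uniform, $N\epsilon^*$ can be replaced by $\epsilon^*$.

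In particular, local SGD with periodic averaging has a bound free of heterogeneity, unlike the bounds of [13].

### B. Generalization Error under Byzantine Attacks

**Theorem 5 (Byzantine-resilient DSGD).** Suppose that Assumptions 1–2 and (3)–(5) hold, with $\rho\le\lambda/(8\sqrt N)$. Suppose that $\alpha^t\le\lambda/(16L)$ and $\alpha^t\le(1+\lambda/16)\alpha^{t+1}$ for all $t$. Then
$$|\mathrm{gen}|\le\sigma a+3LN\epsilon^*+\frac{\sigma r}{\sqrt{NZ}}+2Lr^2,\qquad r=\frac{16\rho T}\lambda\sqrt{N(\hat\sigma^2+\hat\delta^2)}.$$

As $Z\to\infty$, only $2Lr^2$ remains, and it is proportional to $\rho^2$. For general smooth losses, the theorem applies with $\mu=-L$ and $T=\frac1L\big(\prod_{t<k}(1+\alpha^tL)-1\big)$. We do not claim that Theorem 5 is tight for $\rho>0$.

## VII. Conclusions

We determined the worst-case on-average stability of attack-free DSGD exactly, and its worst-case generalization error up to absolute constants after a burn-in. Neither depends on heterogeneity or initialization. Under the standard variance assumption, ill-conditioning causes an additional error, which is unavoidable even with homogeneous data. We have not optimized the constant $c_0$ or the dimension of the hard instance.

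## References

[1] H. Ye, T. Sun, Q. Ling, "Generalization error analysis for attack-free and Byzantine-resilient decentralized learning with data heterogeneity," arXiv:2506.09438, 2025.

[2] A. Nedić, A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

[4] O. Bousquet, A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[5] M. Hardt, B. Recht, Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[6] Y. Zhang et al., "Stability of SGD: Tightness analysis and improved bounds," *UAI*, 2022.

[7] I. Kuzborskij, C. Lampert, "Data-dependent stability of stochastic gradient descent," *ICML*, 2018.

[8] Y. Lei, Y. Ying, "Fine-grained analysis of stability and generalization for stochastic gradient descent," *ICML*, 2020.

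[9] D. Richards, P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," *JMLR*, 2020.

[10] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," *ICML*, 2024.

[11] S. Zeng, Y. Lei, "Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness," *ICML*, 2025.

[12] J. Wang, P. Luo, Z. Wen, D. Li, T. Sun, "Unveiling high-probability generalization in decentralized SGD," arXiv:2605.10205, 2026.

[13] Z. Sun, X. Niu, E. Wei, "Understanding generalization of federated learning via stability: Heterogeneity matters," *AISTATS*, 2024.

[14] Z. Wu, T. Chen, Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," *IEEE Trans. Signal Process.*, 2023.

[15] G. Neu, G. K. Dziugaite, M. Haghifam, D. M. Roy, "Information-theoretic generalization bounds for stochastic gradient descent," *COLT*, 2021.

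[16] H. Liu, J. Tong, "Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming," arXiv:2401.00664, 2024.

[17] I. Amir, R. Livni, N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," *NeurIPS*, 2022.

[18] V. Feldman, J. Vondrák, "Generalization bounds for uniformly stable algorithms," *NeurIPS*, 2018.

[19] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, 2010.

[20] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[21] M. Schliserman, U. Sherman, T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv:2401.12058, 2024.

[22] R. Livni, "The sample complexity of gradient descent in stochastic convex optimization," *NeurIPS*, 2024.

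## Appendix A. Proofs of Lemmas 1 and 2

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $L_0=L-\mu\le2L$.

If $g$ satisfies Assumption 1, then $g-\frac\mu2\|\cdot\|^2$ is convex and $L_0$-smooth. By co-coercivity, the map $x\mapsto\nabla g(x)-\frac{L+\mu}2x$ is $\frac{L_0}2$-Lipschitz. This gives two facts, which also apply to each $F_n$.

- **(F1)** For $\alpha\le1/L$, the map $x\mapsto x-\alpha\nabla g(x)$ is $(1-\alpha\mu)$-Lipschitz.
- **(F2)** The difference of two functions satisfying Assumption 1 is $L_0$-smooth.

*Proof of Lemma 1.* For $i=(m,z)$, put $\varphi_i=F_m-f(\cdot;\xi_i)$ and $y_i=\mathbb E_ix$. Then $G=\frac1J\sum_i\varphi_i$. Let $X_i=\nabla\varphi_i(y_i)$. Since $y_i$ does not depend on $\xi_i$,
$$\mathbb E_i\varphi_i(y_i)=0,\qquad\mathbb E_iX_i=0,\qquad\mathbb E_i\|X_i\|^2\le\sigma^2.$$
By (F2) and Assumption 2,
$$|\varphi_i(x)-\varphi_i(y_i)|\le\min\Big\{\|X_i\|\,\|x-y_i\|+\tfrac{L_0}2\|x-y_i\|^2,\ M\|x-y_i\|\Big\}.$$
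The Cauchy–Schwarz inequality gives $|\mathbb E_i\varphi_i(x)|\le\min\{\sigma s_i+\frac{L_0}2s_i^2,\ Ms_i\}$. Taking expectations and averaging over $i$ proves the first claim.

For $i\ne j$, the identities $\mathbb E_iX_i=\mathbb E_jX_j=0$ imply
$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-\mathbb E_jX_i,\ X_j-\mathbb E_iX_j\rangle.$$
Since $\nabla\varphi_i(\mathbb E_jy_i)$ does not depend on $\xi_j$,
$$\|X_i-\mathbb E_jX_i\|_{L^2}\le\|X_i-\nabla\varphi_i(\mathbb E_jy_i)\|_{L^2}\le L_0\|\mathbb E_i(x-\mathbb E_jx)\|_{L^2}\le L_0\|s_j\|_{L^2}.$$
Also $\frac1J\sum_j\|s_j\|_{L^2}\le\sqrt{\epsilon/2}$. Therefore
$$\Big\|\frac1J\sum_iX_i\Big\|_{L^2}^2\le\frac{\sigma^2}J+\frac{L_0^2\epsilon}2.$$
By (F2), $\|\nabla G(x)-\frac1J\sum_iX_i\|_{L^2}\le L_0\sqrt{\epsilon/2}$. The triangle inequality proves the second claim. ∎

*Proof of Lemma 2.* Fix $i=(m,z)$, all indices, and all samples other than $\xi_i$. Let $y_n^t$ be the iterates of (2) when $f(\cdot;\xi_i)$ is replaced by $F_m$, and let $y$ be the corresponding output. These iterates do not depend on $\xi_i$. Hence
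$$\zeta^t=\nabla f(y_m^t;\xi_i)-\nabla F_m(y_m^t)\quad\text{satisfies}\quad\mathbb E_i\|\zeta^t\|^2\le\sigma^2.$$
When $z_m^t=z$,
$$x_m^{t+1/2}-y_m^{t+1/2}=\big[x_m^t-\alpha^t\nabla f(x_m^t;\xi_i)\big]-\big[y_m^t-\alpha^t\nabla f(y_m^t;\xi_i)\big]-\alpha^t\zeta^t.$$
In every other local step, the two runs use the same loss.

Let $D^t\in\mathbb R^N$ have entries $\|x_n^t-y_n^t\|$, and let $e_m$ be the $m$-th basis vector. By (F1), entrywise,
$$D^{t+1}\le W_t\Big[(1-\alpha^t\mu)D^t+\alpha^t\,\mathbb 1\{z_m^t=z\}\,\|\zeta^t\|\,e_m\Big].$$
Unrolling from $D^0=0$ gives
$$\|x-y\|\le\pi^\top D^k\le\sum_{t<k}\gamma_m^t\,\mathbb 1\{z_m^t=z\}\,\|\zeta^t\|.$$
Finally $s_i^2\le\mathbb E_i\|x-y\|^2$, and Minkowski's inequality completes the proof. ∎

## Appendix B. Proofs of Theorems 1, 2 and 4 and Corollary 1

*Upper bounds.* The weights $\gamma_m^t$ are nonnegative and satisfy $\sum_m\gamma_m^t=\omega_t$. For fixed $(m,z)$, the indicators in Lemma 2 are independent Bernoulli variables with mean $1/Z$. Hence
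$$\bar s\le\frac{\sigma T}{NZ}=a,\qquad \epsilon\le\frac{2\sigma^2}{NZ^2}\sum_m\Big[\Big(\sum_t\gamma_m^t\Big)^2+(Z-1)\sum_t(\gamma_m^t)^2\Big].\tag{10}$$
The sum over $m$ is at most $T^2+(Z-1)V$, so $\epsilon\le N\epsilon^*$. With doubly stochastic matrices and uniform $\pi$, we have $\gamma_m^t=\omega_t/N$, so $\epsilon\le\epsilon^*$. Together with Lemma 1, this proves Theorem 4 and the first inequality in each of Theorems 1 and 2.

If $\mu\ge0$, then $L_0\le L$ and $V\le T/L$, so $\frac{L_0}4\epsilon^*\le\frac12La^2+\frac12\sigma a$. If $K\ge Z$, then $V\le T^2/Z$, so $\epsilon^*\le4a^2$ and $\frac{L_0}4\epsilon^*\le2La^2$. Either case gives (8).

*Equality.* For the loss in (7),
$$\bar x^k=(1-\mu T)x^0+\frac1N\sum_{t<k}\omega_t\sum_m\xi_{m,z_m^t}.$$
Thus Lemma 2 and (10) hold with equality, and $\epsilon=\epsilon^*$. Moreover, $G(x)=\frac1J\sum_i\langle\xi_i-\mathbb E\xi_i,x\rangle$. By independence,
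$$\mathrm{gen}=\frac TJ\cdot\frac1N\sum_m\mathbb E\|\xi_{m,1}-\mathbb E\xi_{m,1}\|^2=\sigma a.$$

*Remark 1 and Corollary 1.* Fix $x$ and $n$. Taking expectations in (4) bounds the population variance by $\frac Z{Z-1}\hat\sigma^2\le2\hat\sigma^2$.

Let $g,g'$ lie in the support of the law of $\nabla f(x;\xi)$. For any neighborhoods of $g$ and $g'$, with positive probability $\lfloor Z/2\rfloor$ sample gradients fall in the first and the rest in the second. Hence (4) forces
$$p(1-p)\|g-g'\|^2\le\hat\sigma^2,\qquad p=\lfloor Z/2\rfloor/Z.$$
Since $p(1-p)\ge2/9$, the support has diameter at most $3\hat\sigma/\sqrt2$. So $\|\nabla f(x;\xi)-\nabla F_n(x)\|\le3\hat\sigma/\sqrt2$ almost surely. This holds simultaneously for all rational $x$, and hence for all $x$ by continuity.

The bound $|\mathrm{gen}|\le Ma$ now reads $|\mathrm{gen}|\le3\hat\sigma^2T/(NZ)$. Example (7) with $\sigma=\hat\sigma$ satisfies (4) and attains one third of this. ∎

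## Appendix C. Proof of Theorem 3

If $LT<1$, then $La^2\le\sigma a$, and (7) with $b_n=x^0=0$ proves the theorem. Assume from now on that $LT\ge1$. We write $\Pi_C$ for the projection onto a closed convex set $C$.

### A. The Instance

Set
$$\ell=\frac L4,\qquad c=\frac\sigma{2^{16}J},\qquad\theta=cT=2^{-16}a,\qquad\eta=\min\Big\{\frac M4,\ \ell\theta\Big\},$$
$$Q=\lceil10(J+LT)^3\rceil,\qquad d'=\lceil256J\ln Q\rceil.$$
The argument works equally for any larger $Q$.

Let $A$ range over the $J$-element subsets of $\{1,\dots,Q\}$. Choose unit vectors $v_A\in\mathbb R^{d'}$ with
$$\langle v_A,v_{A'}\rangle\le1/8\quad\text{for }A\ne A'.$$
Such vectors exist. For independent uniform vectors in $\{\pm1/\sqrt{d'}\}^{d'}$, Hoeffding's inequality bounds the failure probability of each pair by $e^{-d'/128}\le Q^{-2J}$, and there are fewer than $Q^{2J}$ pairs.

Write $x=(q,u)\in\mathbb R^Q\times\mathbb R^{d'}$, and let $\mathbf1_A\in\mathbb R^Q$ be the indicator vector of $A$. The *decoder* is
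$$h(x)=\max_{p\in\mathcal P}\Big\{\langle p,x\rangle-\frac{\|p\|^2}{2\ell}\Big\},\qquad\mathcal P=\mathrm{conv}\{p_A\},\qquad p_A=c\,(\mathbf1_A,-v_A).$$
It is convex and $\ell$-smooth, with $\nabla h(x)=\Pi_{\mathcal P}(\ell x)$.

Let $H$ be the Huber function, with $H(y)=\ell y^2/2$ for $0\le y\le\eta/\ell$ and $H(y)=\eta y-\eta^2/(2\ell)$ for larger $y$. For a label $\xi\in\{1,\dots,Q\}$, the *penalty* is
$$P_\xi(u)=H\big(\mathrm{dist}(u,C_\xi)\big),\qquad C_\xi=\{u:\langle v_A,u\rangle\le\theta/4\ \text{ for all }A\not\ni\xi\}.$$
This is a Moreau envelope of $\eta\,\mathrm{dist}(\cdot,C_\xi)$, so it is convex, $\ell$-smooth and $\eta$-Lipschitz. Its gradient is determined by $u-\Pi_{C_\xi}(u)$. It vanishes on $C_\xi$, which contains $0$.

Every agent draws labels uniformly from $\{1,\dots,Q\}$. We take $x^0=0$ and
$$f(x;\xi)=\frac\mu2\|x\|^2-\frac\sigma2q_\xi+h(x)+P_\xi(u).\tag{11}$$

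### B. Verification of the Assumptions

Assumption 1 holds because $\mu+2\ell\le L$.

Only the second and fourth terms of (11) depend on $\xi$. They contribute noise of norm at most $\sigma/2$ and $2\eta\le M/2$, respectively. So the total noise is at most $M$.

To bound the variance, fix $u$, and let $C=\{u':\langle v_A,u'\rangle\le\theta/4\text{ for all }A\}$. The vector $u-\Pi_C(u)$ is a nonnegative combination of the $v_A$ whose constraints are active at $\Pi_C(u)$. By Carathéodory's theorem for cones, at most $d'$ sets $A$ are needed.

If $\xi$ belongs to none of these sets, their constraints all appear in the definition of $C_\xi\supseteq C$. Then $\Pi_{C_\xi}(u)=\Pi_C(u)$. Thus $\nabla P_\xi(u)$ takes one fixed value except with probability at most $d'J/Q$.

We have $\eta\le2^{-18}\sigma LT/J$, $d'\le2^9J\ln Q$ and $\ln Q\le3Q^{1/3}$. So the variance of $\nabla P_\xi(u)$ is at most
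$$\frac{4\eta^2d'J}Q\le2^{-25}\sigma^2(LT)^2\,\frac{\ln Q}Q\le\frac{\sigma^2}4.$$
By Minkowski's inequality, the total variance is at most $\sigma^2$.

Finally, the average of the $p_A$ has norm at most $2c$, so $\|\nabla h(0)\|\le2c$. Hence
$$\|\nabla F(0)\|\le\frac\sigma{2\sqrt Q}+2c\le\frac\sigma J.$$

### C. A Good Event

Let $\tau=\lceil2\ln(2N)/\lambda\rceil$. Since $\|W^j-\frac1N\mathbf1\mathbf1^\top\|\le(1-\lambda)^{j/2}$,
$$[W^j]_{nm}\ge\frac1{2N}\quad\text{for all }j\ge\tau.\tag{12}$$
Let $t_0$ be the first time with $\sum_{s<t_0}\omega_s\ge T/16$, and let $t_1=t_0+\tau$. Condition (9) gives $K\ge16(\tau+1)$, and each $\omega_s$ is at most $T/K$. Therefore $t_1<k$ and
$$\sum_{s<t_1}\omega_s\le T/8.\tag{13}$$

Let $\mathcal E$ be the event that the $J$ training labels are distinct and that
$$\sum_{s<t_0}\omega_s\,\mathbb 1\{z_m^s=z\}\ge\frac T{32Z}\quad\text{for all }(m,z).\tag{14}$$
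A label repeats with probability at most $J^2/(2Q)\le1/20$.

After multiplication by $K/T$, the sum in (14) has independent terms in $[0,1]$ and mean at least $K/(16Z)$. By the Chernoff bound and (9), each inequality in (14) fails with probability at most $e^{-K/(128Z)}\le1/(20J)$. Hence $\mathbb P(\mathcal E)\ge9/10$.

On $\mathcal E$, let $A^*$ denote the set of training labels.

### D. The Decoder Finds the Training Set

For $0\le t\le k$, put
$$\Gamma_t=\prod_{j=t}^{k-1}(1-\alpha^j\mu)>0,\qquad T_t=\frac1{\Gamma_t}\sum_{s<t}\omega_s.$$
Then $T_0=0$, $T_k=T$ and $T_{t+1}=(1-\alpha^t\mu)T_t+\alpha^t$. Applying (6) at time $t$ shows that $T_{t+1}-T_t=\alpha^t(1-\mu T_t)\ge0$. So $T_t\le T$.

If $\mu\ge0$, then $\Gamma_t\le1$. If $\mu<0$, then $\Gamma_t\le\Gamma_0=1-\mu T$. In both cases $\Gamma_t\le2LT$. For $t\ge t_0$, this gives $T_t\ge1/(32L)$, that is,
$$1/\ell\le128\,T_t.\tag{15}$$

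Unrolling (2) gives
$$x_n^t=-\sum_{s<t}\frac{\omega_s}{\Gamma_t}\sum_m[W^{t-s}]_{nm}\big(\nabla f(x_m^s;\xi_{m,z_m^s})-\mu x_m^s\big).\tag{16}$$
The $q$-coordinates of $\nabla h$ lie in $[0,c]$, and its $u$-part has norm at most $c$. This yields three bounds, for every agent $n$.

1. Always, $\|u_n^t\|\le cT_t$. Indeed, the map $u\mapsto(1-\alpha^t\mu)u-\alpha^t\nabla P_\xi(u)$ fixes $0$ and is $(1-\alpha^t\mu)$-Lipschitz by (F1). The decoder adds a vector of norm at most $\alpha^tc$. Mixing does not increase the largest norm.
2. If $j$ is not a training label, then $q_{n,j}^t\le0$, by (16).
3. On $\mathcal E$, for $j\in A^*$ and $t\ge t_1$, relations (12), (14) and (16), together with $T/\Gamma_t\ge T_t$, give
$$q_{n,j}^t\ge\frac\sigma2\cdot\frac1{2N}\cdot\frac T{32Z\,\Gamma_t}-cT_t\ge511\,cT_t.$$

Now work on $\mathcal E$ with $t\ge t_1$. Take $A\ne A^*$ and let $\nu=|A^*\setminus A|\ge1$. The three bounds give
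$$\langle x_n^t,\ p_{A^*}-p_A\rangle\ge c\,(511\nu cT_t-2cT_t)\ge509\,\nu c^2T_t.$$
By (15),
$$\frac1\ell\langle p_{A^*},\ p_{A^*}-p_A\rangle\le\frac{c^2(\nu+2)}\ell\le384\,\nu c^2T_t.$$
Hence $\langle\ell x_n^t-p_{A^*},\ p_A-p_{A^*}\rangle\le0$ for every $A$. This characterizes the projection onto $\mathcal P$, so
$$\nabla h(x_n^t)=p_{A^*}\quad\text{for all }n\text{ and }t_1\le t<k.\tag{17}$$

### E. The Model Overfits

Continue on $\mathcal E$. Define $\beta_{t_1}=0$ and $\beta_{t+1}=(1-\alpha^t\mu)\beta_t+\alpha^tc$. Then $0\le\beta_t\le cT_t\le\theta$. By (13),
$$\beta_k=c\sum_{t_1\le s<k}\omega_s\ge7\theta/8.$$

For $\xi\in A^*$, all constraints of $C_\xi$ involve sets $A\ne A^*$. Thus $\beta_tv_{A^*}\in C_\xi$, and $\nabla P_\xi$ vanishes at this point. By (17) and (F1), for $t_1\le t<k$,
$$\max_n\|u_n^{t+1}-\beta_{t+1}v_{A^*}\|\le(1-\alpha^t\mu)\max_n\|u_n^t-\beta_tv_{A^*}\|.$$
Writing $\bar x^k=(\bar q,\bar u)$ and using (13), we obtain
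$$\|\bar u-\beta_kv_{A^*}\|\le\Gamma_{t_1}cT_{t_1}\le\theta/8.$$
It follows that
$$\langle v_A,\bar u\rangle\le\theta/4\quad(A\ne A^*),\qquad\langle v_{A^*},\bar u\rangle\ge3\theta/4.$$
So $P_\xi(\bar u)=0$ for every training label. For every other label, $\mathrm{dist}(\bar u,C_\xi)\ge\theta/2$, and hence $P_\xi(\bar u)\ge H(\theta/2)$.

On $\mathcal E$, the penalty therefore contributes at least $(1-J/Q)H(\theta/2)\ge0.9\,H(\theta/2)$ to $G(\bar x^k)$. Off $\mathcal E$, we still have $\|\bar u\|\le\theta$, so it contributes at least $-H(\theta)\ge-4H(\theta/2)$.

Since $H(y)\ge\frac12\min\{\ell y^2,\eta y\}$, the expected contribution of the penalty is at least
$$(0.81-0.4)\,H(\theta/2)\ge0.4\min\Big\{\frac{L\theta^2}{32},\ \frac{M\theta}{16}\Big\}.\tag{18}$$

It remains to treat the linear term. By (16), we always have $\bar q=\frac\sigma2g-g'$. Here $g\ge0$ is supported on the training labels and has total mass $T$, and the entries of $g'$ lie in $[0,cT]$. So the linear term contributes
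$$\frac\sigma2\Big(\frac1J\sum_{m,z}\bar q_{\xi_{m,z}}-\frac1Q\sum_j\bar q_j\Big)\ge\frac\sigma2\Big(\frac{\sigma T}{2J}-cT-\frac{\sigma T}{2Q}\Big)\ge\frac{\sigma a}5.\tag{19}$$

The remaining two terms of (11) cancel in $G$. Adding (18) and (19), with $\theta=2^{-16}a$, proves the theorem with $c_0=2^{-39}$. ∎

## Appendix D. Proof of Theorem 5

Let $\Delta^2=\hat\sigma^2+\hat\delta^2$. At integer and half-integer times, let $R^t=(\sum_n\|x_n^t-\bar x^t\|^2)^{1/2}$. We first bound this disagreement, following the approach of [1], [14].

By (3), each aggregation error has norm at most $2\rho R^{t+1/2}$. Since $W\mathbf1=\mathbf1$,
$$R^{t+1}\le\big(\sqrt{1-\lambda}+2\rho\sqrt N\big)R^{t+1/2}\le(1-\lambda/4)R^{t+1/2}.$$
Comparing each local step with the same step taken from $\bar x^t$ gives
$$R^{t+1/2}\le(1+\alpha^tL)R^t+\alpha^t\Big(\sum_n\|\nabla f(\bar x^t;\xi_{n,z_n^t})-\nabla F_S(\bar x^t)\|^2\Big)^{1/2}.$$
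The indices at time $t$ are independent of $(S,\bar x^t)$. By (4) and (5), the last term has $L^2$ norm at most $\alpha^t\sqrt N\Delta$. Because $(1+\lambda/16)^2(1-\lambda/4)\le1-\lambda/8$, induction from $R^0=0$ yields
$$\|R^{t+1/2}\|_{L^2}\le\frac{8\alpha^t\sqrt N\Delta}\lambda.$$

Let $\tilde x_n^t$ follow the linear scheme with $W_t=W$, using the same data and indices. Let $\tilde x$ be its average model at time $k$. By (F1) and (3),
$$\max_n\|x_n^{t+1}-\tilde x_n^{t+1}\|\le(1-\alpha^t\mu)\max_n\|x_n^t-\tilde x_n^t\|+2\rho R^{t+1/2}.$$
Unrolling gives $\|\bar x^k-\tilde x\|_{L^2}\le16\rho\sqrt N\Delta T/\lambda=r$.

The function $G$ is $L_0$-smooth by (F2). Applying Theorem 4 and Lemma 1 to $\tilde x$, we obtain
$$|\mathbb EG(\bar x^k)|\le\sigma a+\frac{L_0}4N\epsilon^*+\Big(\frac\sigma{\sqrt J}+L_0\sqrt{2N\epsilon^*}\Big)r+\frac{L_0}2r^2.$$
The inequalities $r\sqrt{2N\epsilon^*}\le N\epsilon^*+r^2/2$ and $L_0\le2L$ complete the proof. ∎
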